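\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Sg}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ueps}{\U_{\varepsilon}}
\newcommand{\Seps}{\Sg_{\varepsilon}}
\newcommand{\Jeps}{J_{\varepsilon}}
\newcommand{\Br}{\overline{B}_r}
\newcommand{\cube}{\{\pm1\}^n}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of The Quartic Penalty Error Bound\\ for Boolean Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of a theorem of Niu and Glowinski: when a Boolean polynomial program is approximated by a quartic (Ginzburg--Landau) penalty with parameter $\varepsilon$, the minimizers lie within $O(\sqrt n\,\varepsilon)$ of $\cube$. We bound each of the three terms of the penalized functional from below by a function of one scalar, the distance from a point to its sign vector, and we add the three bounds. This gives the theorem with its original constant. Next, we deduce their convergence theorem from the same inequality, in a quantitative form: for $\varepsilon$ below an explicit threshold, the sign vector of every global minimizer solves the Boolean program.

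\medskip
\noindent\textbf{Keywords} Boolean polynomial programs $\cdot$ Quartic penalty $\cdot$ Error bound $\cdot$ Rounding

\noindent\textbf{Mathematics Subject Classification} 90C09 $\cdot$ 90C27 $\cdot$ 90C30
\end{abstract}

\section{Introduction}\label{sec:intro}

The minimization of a polynomial over Boolean vectors, or \emph{pseudo-Boolean optimization} \cite{BH}, includes Max-Cut and is therefore NP-hard \cite{Karp}. Since the late 1960s, it has often been studied by letting the variables be continuous and penalizing non-Boolean values. One then needs to know how far the minimizers of the penalized problem are from the Boolean points.

Three lines of work bear on this question. First, \emph{exact penalties} force the minimizers to be Boolean, as in the concave reformulation of Raghavachari \cite{Rag} and later constructions \cite{LR,ZLZL}. The idea of playing a Lipschitz constant of the objective against the distance to the feasible set, which we use below, is classical in that theory; see Clarke \cite[Proposition 2.4.3]{Clarke}.

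Second, \emph{smooth quadratic penalties} are inexact in general. Their convergence is usually proved by examining limit points \cite[Theorem 17.1]{NW}. For a squared-distance penalty, Mishchenko and Richt\'arik \cite{MR} estimate both the infeasibility of a minimizer and the objective value at its projection.

Third, \emph{quartic double-well penalties} underlie several dynamical system algorithms. For the quadratic Ising energy, Liu, Wang, Xiao and Yu \cite{LWXY} classify the critical points by their Morse indices, and show that the signs of a global minimizer give a ground state when the wells are deep enough. Local minima of related relaxations are studied in \cite{BMC}. For general polynomials, Niu and Glowinski \cite{NG} prove an error bound of order $\sqrt n\,\varepsilon$ (their Theorem~2, made explicit in their Theorem~3) and a convergence result (their Theorem~1).

The closest work to ours is \cite{NG}, and we know of no shorter proof of the error bound in the literature than the one given there. That proof selects a closest vertex in an auxiliary ball, determines its signs by contradiction in a separate proposition, and estimates the regularization term through an inner product expansion. Convergence has an independent proof, based on the Bolzano--Weierstra\ss\ theorem. We keep from \cite{NG} the comparison with a vertex, the factorization of $v^2-1$ and the mean value inequality. Our method is then the following: (i) We take the sign vector as the vertex, and never need it to be a closest one. (ii) We compare an arbitrary point with its sign vector \emph{before} using minimality, so that one inequality serves both theorems.

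\emph{Our contributions} are: (1) A proof of the error bound, with the constant of \cite{NG}, which needs no auxiliary ball, no auxiliary proposition and no inner product. (2) A derivation of the convergence theorem from the same inequality and the finiteness of $\cube$, which also yields an explicit threshold for exact rounding. No result of the papers cited above is used in the proofs.

\section{Problem Formulations}\label{sec:formulations}

Vectors are written in bold, as in $\V=(v_i)_{i=1}^n$. We write $\one$ for the vector of ones and $\circ$ for the entrywise product, and we call the points of $\cube$ \emph{vertices}. The substitution $\V=2\Y-\one$ turns the minimization of a real polynomial $P(\Y)$ over $\{0,1\}^n$ into
\begin{equation}\label{prob:bool}
\Pi^*=\min_{\V\in\cube}\Pi(\V),
\end{equation}
where $\Pi(\V)=P((\one+\V)/2)$. Fix $c\ge0$ and $r\ge\sqrt n$. The closed Euclidean ball $\Br$ of radius $r$ about the origin contains every vertex. For $\varepsilon>0$, the penalized problem of \cite{NG} is
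\begin{equation}\label{prob:pen}
\Ueps\in\argmin_{\V\in\Br}\Jeps(\V),\qquad
\Jeps(\V)=\frac1{4\varepsilon}\|\V\circ\V-\one\|_2^2+\frac c2\|\V\|_2^2+\Pi(\V).
\end{equation}
It has a solution, since $\Jeps$ is continuous and $\Br$ is compact. At a vertex,
\begin{equation}\label{eq:vertex}
\Jeps(\Sg)=\frac{cn}{2}+\Pi(\Sg),\qquad\forall\,\Sg\in\cube.
\end{equation}
The \emph{sign vector} $\sgn\V$ is the vertex whose $i$-th coordinate is $1$ if $v_i\ge0$ and $-1$ otherwise. Finally, we set
\[
G=\max_{\V\in\Br}\|\nabla\Pi(\V)\|_2,\qquad a=\frac1{4\varepsilon}+\frac c2,\qquad b=c\sqrt n+G.
\]

\section{Estimating The Distance to The Vertices}\label{sec:distance}

The following theorem contains \cite[Theorem 2]{NG}.

\begin{theorem}\label{thm:bound}
Let $\Ueps$ be a solution of problem \eqref{prob:pen} or, more generally, any point of $\Br$ such that
\begin{equation}\label{eq:hyp}
\Jeps(\Ueps)\le\Jeps(\sgn\Ueps).
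\end{equation}
Then the Euclidean distance $\delta$ from $\Ueps$ to $\cube$ satisfies
\begin{equation}\label{eq:bound}
\delta\le\|\Ueps-\sgn\Ueps\|_2\le\frac{4\varepsilon}{1+2c\varepsilon}\left(c\sqrt n+G\right).
\end{equation}
\end{theorem}

\begin{proof}
Let $\V\in\Br$, $\Sg=\sgn\V$ and $t=\|\V-\Sg\|_2$. Then
\[
\|\V\circ\V-\one\|_2\ge t,\qquad \|\V\|_2\ge|\sqrt n-t|,\qquad \Pi(\V)\ge\Pi(\Sg)-Gt.
\]
The first inequality holds because $|v_i^2-1|=|v_i-s_i|\,(|v_i|+1)$. The second is the triangle inequality, and the third is the mean value inequality in the convex set $\Br$. Inserting them in $\Jeps$ and using \eqref{eq:vertex}, we get
\begin{equation}\label{eq:key}
\boxed{\Jeps(\V)\ \ge\ \frac{t^2}{4\varepsilon}+\frac c2(\sqrt n-t)^2+\Pi(\Sg)-Gt\ =\ \Jeps(\Sg)+t\,(at-b).}
\end{equation}
For $\V=\Ueps$, condition \eqref{eq:hyp} gives $t(at-b)\le0$. Hence $t\le b/a$, which is \eqref{eq:bound}.
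\end{proof}

The explicit bound of \cite[Theorem 3]{NG} follows by estimating $G$ term by term, as is done there.

\begin{corollary}\label{cor:explicit}
Write $\Pi(\V)=\sum_\alpha c_\alpha\V^\alpha$ in multi-index notation, and let
$L_r=\max_{i}\sum_\alpha|c_\alpha|\,\alpha_i\,r^{|\alpha|-1}$. Under the assumptions of Theorem \ref{thm:bound},
\[
\delta\le\frac{4\varepsilon}{1+2c\varepsilon}\,(c+L_r)\sqrt n\le4(c+L_r)\sqrt n\,\varepsilon.
\]
\end{corollary}

\begin{proof}
On $\Br$ we have $|v_j|\le r$ for all $j$, so $|\partial\V^\alpha/\partial v_i|\le\alpha_i r^{|\alpha|-1}$. Thus each of the $n$ partial derivatives of $\Pi$ is at most $L_r$ in absolute value, and $G\le\sqrt n\,L_r$.
\end{proof}

\begin{remark}[Local minimizers]
An earlier preprint version of \cite{NG} states the bound for a point $\Ueps$ that minimizes $\Jeps$ only over $B\cap\Br$, where $B$ is an open ball centered at $\Ueps$ and containing some vertex. This case is covered too. In each coordinate, $\sgn\Ueps$ is at least as close to $\Ueps$ as that vertex is. Hence $\sgn\Ueps\in B\cap\Br$, and \eqref{eq:hyp} holds. Some condition on a local minimizer is necessary, as the next example shows.
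\end{remark}

\begin{example}
Take $n=1$, $c=0$, $r=3/2$, $\varepsilon=1/5$ and $\Pi'(v)=T_9(2v/3)$, where $T_9$ is the Chebyshev polynomial of degree $9$. Then $G=1$. Since $T_9(0)=0$ and $T_9'(0)=9$, we have $\Jeps'(0)=0$ and $\Jeps''(0)=-5+6>0$. So $0$ is a strict local minimizer with $\delta=1$, whereas the right-hand side of \eqref{eq:bound} is $4/5$.
\end{example}

\begin{remark}[What the proof uses]
Let $N$ be any norm on $\R^n$ such that $N(\X)\le N(\Y)$ whenever $|x_i|\le|y_i|$ for all $i$. Replace $\|\cdot\|_2$ by $N$ in $\Jeps$ and in the distances, and replace $\sqrt n$ by $N(\one)$. The proof of Theorem \ref{thm:bound} then applies unchanged, with $\Br$ replaced by any set containing $\cube$, and with $\Pi$ any function that is $G$-Lipschitz for $N$ on that set.
\end{remark}

\section{Convergence of The Quartic Penalty Approximation}\label{sec:convergence}

Theorem \ref{thm:bound} uses \eqref{eq:key} to compare $\Ueps$ with its own sign vector. Comparing it with an optimal vertex instead gives convergence. As there are finitely many vertices, we can fix $\eta>0$ such that $\Pi\ge\Pi^*+\eta$ at every vertex that does not solve \eqref{prob:bool}. Part (iii) below contains \cite[Theorem 1]{NG}.

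\begin{theorem}\label{thm:conv}
For each $\varepsilon>0$, let $\Ueps$ be any solution of problem \eqref{prob:pen}, and let $\Seps=\sgn\Ueps$. Then:
\begin{enumerate}
\item[(i)] $\Pi(\Seps)-\Pi^*\le\varepsilon b^2/(1+2c\varepsilon)$.
\item[(ii)] If $\varepsilon b^2<\eta$, then $\Seps$ solves \eqref{prob:bool}, and $\|\Ueps-\Seps\|_2\le4b\varepsilon$.
\item[(iii)] For every sequence $\varepsilon_k\to0^+$, the sequence $\{\U_{\varepsilon_k}\}_k$ has a convergent sub-sequence, and the limit of every such sub-sequence solves \eqref{prob:bool}.
\end{enumerate}
\end{theorem}

\begin{proof}
$\rhd$ \textit{Rounding:} Let $\U^*$ solve \eqref{prob:bool}, and let $t=\|\Ueps-\Seps\|_2$. Minimality and \eqref{eq:key} give $\Jeps(\U^*)\ge\Jeps(\Ueps)\ge\Jeps(\Seps)+t(at-b)$. By \eqref{eq:vertex},
\[
\Pi(\Seps)-\Pi^*\le bt-at^2\le\frac{b^2}{4a}=\frac{\varepsilon b^2}{1+2c\varepsilon}.
\]
This is (i). Part (ii) follows from the choice of $\eta$ and from \eqref{eq:bound}.

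\noindent$\rhd$ \textit{Convergence:} The constant $b$ does not depend on $\varepsilon$. Along any sequence $\varepsilon_k\to0^+$, some vertex occurs infinitely often as $\Sg_{\varepsilon_k}$. By (ii), this vertex solves \eqref{prob:bool}, and the corresponding points $\U_{\varepsilon_k}$ converge to it. Applying this to a sub-sequence that already converges shows that its limit is a solution.
\end{proof}

\begin{remark}
That rounding is eventually exact was proved in \cite[Theorem 1.1]{LWXY} for the Ising energy on $\R^n$, and it can also be extracted from the limit argument of \cite{NG}. What (ii) adds is the threshold. For instance, if $P$ has integer coefficients, we may take $\eta=1$, and rounding is exact whenever $\varepsilon\,n\,(c+L_r)^2<1$.
\end{remark}

\section{Conclusion and Perspective}\label{sec:conclusion}

In this paper, we derived the error bound, its explicit form and the convergence theorem of \cite{NG} from the single inequality \eqref{eq:key}. The error bound needs only condition \eqref{eq:hyp}, which can be checked with two evaluations of $\Jeps$. Exact rounding, in contrast, is proved for global minimizers, which the Houbolt, Lie and Runge--Kutta schemes of \cite{NG} are not guaranteed to find.

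Two questions seem worth pursuing. First, one could ask after how many steps these schemes produce a point satisfying \eqref{eq:hyp}. Second, one could look for an analogue of \eqref{eq:key} under additional constraints, where the sign vector may be infeasible.

\end{document}
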